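\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Cross-Fitting as a Guessing Game:\\ The Efficiency Bound for Prediction-Powered Inference\\ with Arbitrary Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recalibrated prediction-powered inference (RePPI) learns an imputed score by cross-fitting, so that any flexible learner can be used. Its guarantee assumes that the fitted score converges. We determine what is possible when coverage must hold for \emph{every} learner. The answer is governed by a hat guessing game on the directed graph $G$ that records which folds train which model. First, we characterize all exponents for which a product of powers of cross-fitted e-values is an e-value. Their largest sum is the index coding broadcast rate $\beta(G)$. Second, for every design and for general bounded estimating equations, we find the exact efficiency bound as the error level tends to zero, and we attain it with confidence sets that are valid in finite samples. With $K$ folds whose scores are equally good, the bound is the classical one for a study in which the score is missing on a fraction $1-\beta(G)/K$ of the labeled data. This fraction is $1/3$ for a three-fold rotation and $1-1/K$ for ordinary cross-fitting. Third, for every stepwise learning curve, no pre-specified resampling scheme improves on progressive fitting. As a consequence, the nominal error $\alpha$ of the RePPI interval can correspond to an actual error of nearly $\alpha^{2/3}$.
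\end{abstract}

\section{Introduction}

Many statistical procedures fit a model on part of the data, evaluate it on the rest, and then exchange the roles. This device, cross-fitting, underlies cross-validation, debiased machine learning \cite{dml} and universal inference \cite{wrb}. It is also central to prediction-powered inference (PPI) \cite{ppi,cross}, where a small labeled sample is combined with predictions on a large unlabeled one. Its appeal is that every observation is scored out of sample, while no observation appears to be spent on training.

\subsection{Recalibration with Arbitrary Learners}

Ji, Lei and Zrnic \cite{jlz} treat predictions as surrogate outcomes and learn the optimal imputed score of \cite{rrz} by rotating three folds. Their aim is to allow any flexible learner. They prove that the resulting estimator, RePPI, is asymptotically normal if the fitted score converges in $L^2$ to a fixed function, and efficient if that function is the optimal score.

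Convergence is a real restriction. A learner that selects among many equally good prompts need not converge to a fixed function, and neither need a fully grown tree, even when their accuracy is stable. Without convergence, each fold estimate is still valid on its own, but the estimates are dependent. We therefore ask how much of the efficiency promised by cross-fitting remains if coverage must hold for every learner.

Two extremes are familiar. If each model is trained only on earlier folds, martingale arguments combine the folds with no loss. If each model is trained on all other folds, convexity gives the guarantee of a single fold \cite{bkl}. The rotation of \cite{jlz} lies between them. Of any two folds, one is not used to train the model for the other, so the centered fold averages are uncorrelated. Yet no ordering of the folds makes them a martingale.

\subsection{The Efficiency Bound: A Lesson from Index Coding}

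Give each of $K$ players a hat of a random color, and let player $k$ see the hats of the folds that train model $k$. Each player guesses their own color. No player can beat chance, but the team may be able to make its correct guesses coincide. With $q$ colors, the best probability that all are right is $q^{-\beta(G)+o(1)}$. The exponent $\beta(G)$ is known in information theory as the broadcast rate of index coding.

We show that this game captures exactly the harm that learners can do through cross-fitting. A learner cannot predict the sampling error of its test fold, but the $K$ learners can make their unlucky events coincide. Every guessing strategy can be turned into learners that do so. Conversely, any learners can be turned into a guessing strategy. As a result, the predictions help on exactly $\beta(G)$ of the $K$ folds. This number need not be an integer.

Our efficiency statements concern error levels $\alpha_n$ that tend to zero, however slowly. This is the regime of simultaneous inference and large-scale screening. Our coverage statements hold at every level and sample size.

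\section{A Review of Cross-Fitted PPI and Guessing Games}

\subsection{Cross-Fitted Prediction-Powered Inference}\label{sec:setting}

Write $Z=(X,Y)$ for the variables that define the target, and $V$ for the features available on every unit, such as covariates, text and pre-trained predictions. The target $\theta^\star\in\Theta\subseteq\R^d$ solves
\[
\E[U_\theta(Z)]=0,
\]
where $U_\theta$ is, for example, the gradient of a loss. We have $n$ i.i.d.\ labeled units $(Z_i,V_i)$ and $N$ independent unlabeled units $V_j$ from the same population. All variables take values in Polish spaces, and the feature space is uncountable.

Split the labeled units into folds $\D_1,\dots,\D_K$ of size $m=n/K$, and the unlabeled units into groups $\mathcal U_1,\dots,\mathcal U_K$ of sizes $N_k$. A \emph{design} $G$ specifies sets $G_k\subseteq\{1,\dots,K\}\setminus\{k\}$. A \emph{learner} for fold $k$ is any measurable rule that turns $\D_{G_k}=(\D_j)_{j\in G_k}$ into a function $\hat s_k$ of $V$. Learners may differ between folds, depend on $n$, and use independent randomness. A unit in $\D_k$ or $\mathcal U_k$ receives the score $S=\hat s_k(V)$. The score can be a vector, and can include $X$ and the raw prediction. The analyst works with the \emph{cross-fitted table}
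\begin{equation}\label{eq:table}
\{(Z_i,S_i):i\in\D_k\},\qquad \{S_j:j\in\mathcal U_k\},\qquad k=1,\dots,K.
\end{equation}
Thus unstructured features are accessed only through models, in the spirit of Remark 1 of \cite{jlz}. Any computation on the table is allowed, including power tuning, further recalibration and the bootstrap. Section \ref{sec:resampling} lets the analyst evaluate every model on every unit.

For a possibly randomized confidence set $C_n$, define
\[
\err(C_n)=\sup\P(\theta\notin C_n),
\]
where the supremum is over all laws of $(Z,V)$, all $\theta$ with $\E U_\theta(Z)=0$, and all learners. We call $C_n$ \emph{valid} at level $\alpha$ if $\err(C_n)\le\alpha$.

We measure efficiency at well-behaved learners. Fix the law $P$ of $Z$, and laws $Q_1,\dots,Q_K$ for $(Z,S)$ with $Z$-marginal $P$. The learners \emph{settle} at $(Q_k)$ if, for a fresh unit and every bounded continuous $f$,
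\[
\E[f(Z,\hat s_k(V))\mid \hat s_k]\xrightarrow{p}\E_{Q_k}f(Z,S).
\]
This is weaker than convergence of $\hat s_k$, since only its out-of-sample performance must converge. The simplest example is the \emph{fixed-score benchmark}, in which $V$ contains a coordinate $S_k$ with $(Z,S_k)\sim Q_k$, and learner $k$ returns that coordinate without looking at the data. We write $\Q_n$ for probabilities under this benchmark.

\subsection{Connection to Guessing Games}

Let $q=(q_1,\dots,q_K)$ be positive integers. Player $k$ receives a hat $\xi_k$, uniform on $\{1,\dots,q_k\}$ and independent of the others, and guesses it from $(\xi_j)_{j\in G_k}$. Let $\pi_G(q)$ be the largest probability that all guesses are correct. Define
\begin{equation}\label{eq:W}
\W(G)=\Big\{c\in[0,\infty)^K:\ \pi_G(q)\le\prod_k q_k^{-c_k}\text{ for all }q\Big\},\qquad
\beta_G(x)=\max_{c\in\W(G)}c^\top x,
\end{equation}
and put $\beta(G)=\beta_G(1,\dots,1)$. Since $\prod_kq_k^{-1}\le\pi_G(q)\le\min_k q_k^{-1}$, the set $\W(G)$ is a compact convex subset of $[0,1]^K$ that contains the unit vectors. It is closed under decreasing a coordinate toward zero. The following lemma says that $\beta_G$ is the exact exponent of the game.

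\begin{lemma}\label{lem:rate}
For every $x\in[0,\infty)^K$, every $\eps>0$ and all sufficiently large $t$, there is $q$ with $\log q_k\ge tx_k$ for all $k$ and $\pi_G(q)\ge\exp\{-t(\beta_G(x)+\eps)\}$.
\end{lemma}

The number $K-\beta(G)$ is the guessing number of Riis \cite{riis}. The number $\beta(G)$ is the optimal rate for broadcasting $K$ messages when receiver $k$ wants message $k$ and already knows those in $G_k$ \cite{alon,ak}. Our proofs do not use this equivalence, but it makes known values of $\beta$ available.

\begin{example}[Four designs]\label{ex:designs}\normalfont
(i) If $G$ is acyclic, successive conditioning gives $\pi_G(q)=\prod_kq_k^{-1}$, so $\beta=K$.

(ii) In ordinary $K$-fold cross-fitting, each player sees all other hats. With $q$ colors each, the players can all assume that the hats sum to zero modulo $q$. They win with probability $1/q$, so $\beta=1$.

(iii) In a rotation, $G_k=\{k+1\}$ modulo $K$. Copying the visible hat wins with probability $q^{1-K}$, and any $K-1$ players form an acyclic design. Hence $\beta=K-1$. RePPI has this design with $K=3$ when its learner regresses the outcome on the features, as it can for generalized linear models. A learner that also uses the pilot estimate depends on the third fold as well.

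(iv) Place five folds on a circle and train each model on the two folds not adjacent to its own. The graph is a pentagon, and $\beta=5/2$ \cite{cm,blasiak}.
\end{example}

\subsection{Methodological Contribution}

We compare our results with the closest earlier work here, and discuss further connections in Appendix \ref{app:lit}.
\begin{enumerate}
\item \textbf{An exact merging rule.} Cross-fitted e-values are usually averaged \cite{wrb}, and sequential ones can be multiplied \cite{vw}. Theorem \ref{thm:merge} determines all valid products of powers for every design. It is stronger than splitting the folds into independent or martingale pieces and applying H\"older's inequality, as in \cite{janson}.
\item \textbf{An efficiency bound without conditions on the learner.} Existing efficiency theory for PPI \cite{jlz,xws,lk} treats the score as fixed or convergent. Central limit theorems for cross-fitting assume convergence \cite{fava25}, stability \cite{bayle} or locality \cite{fava26}. For unrestricted learners, the mean squared error of $K$-fold cross-validation can have the order of that of one holdout fold \cite{nuw}. Theorem \ref{thm:main} gives the exact constant for confidence sets, for every design and among all procedures based on the table.
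\item \textbf{An optimal resampling scheme.} Progressive fitting is an established way to avoid conditions on the learner \cite{bkl,lvdl}. Theorem \ref{thm:prog} shows that it is optimal among all schemes with a fixed number of pre-specified training sets.
\end{enumerate}

\section{Our Method: Fractional Products across Folds}\label{sec:method}

\subsection{Optimal Merging of Cross-Fitted E-Values}

In this subsection, $\D_1,\dots,\D_K$ are any independent random elements. We call nonnegative variables $e_k=e_k(\D_k,\D_{G_k})$ \emph{cross-fitted e-values} if $\E[e_k\mid\D_{G_k}]\le1$ for each $k$. We use the convention $0^0=1$.

\begin{theorem}\label{thm:merge}
Fix a design $G$.
\begin{enumerate}
\item[(a)] For $c\in[0,\infty)^K$, the inequality
\begin{equation}\label{eq:merge}
\E\prod_{k=1}^Ke_k^{c_k}\le1
\end{equation}
holds for all cross-fitted e-values if and only if $c\in\W(G)$.
\item[(b)] Let $F\ge0$ be nondecreasing, with $\E F(e_1,\dots,e_K)\le1$ for all cross-fitted e-values. Then for every $x\in[0,\infty)^K$,
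\[
\limsup_{t\to\infty}\frac1t\log F\big(\exp(tx_1),\dots,\exp(tx_K)\big)\le\beta_G(x).
\]
A product as in (a) attains equality.
\end{enumerate}
\end{theorem}

For the three-fold rotation, symmetry and convexity of $\W(G)$ show that $(e_1e_2e_3)^{2/3}$ is an e-value, and that $2/3$ cannot be increased. For the pentagon the best common exponent is $1/2$. Martingales and H\"older's inequality give only $2/5$ there, since an acyclic subset has at most two folds. Over all designs, the ratio of $\beta$ to the size of the largest acyclic subset is unbounded \cite{blasiak}.

\begin{example}[Hoeffding's inequality for any design]\normalfont
Let $A_k$ be the average over $\D_k$ of a $[0,1]$-valued function fitted on $\D_{G_k}$, and let $\mu_k$ be its mean given $\D_{G_k}$. For instance, $A_k$ could be a test error. Choose $c\in\W(G)$ with $\sum_kc_k=\beta=\beta(G)$. By Hoeffding's lemma, $\exp\{4mx(A_k-\mu_k)-2mx^2\}$ are cross-fitted e-values. Theorem \ref{thm:merge} and Markov's inequality give, for $x>0$,
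\[
\P\Big(\frac1\beta\sum_kc_k(A_k-\mu_k)\ge x\Big)\le\exp(-2m\beta x^2).
\]
This is the bound for an independent test set of size $m\beta(G)$.
\end{example}

\subsection{The Efficiency Bound and an Efficient Implementation}

We fix $K$ and $G$, and let $n/N\to r\in(0,\infty)$ and $N_k/N\to\nu_k$. The level $\alpha_n$ satisfies
\[
L_n:=\log(1/\alpha_n)\to\infty,\qquad \delta_n:=\sqrt{2L_n/n}\to0.
\]
On this scale, a Wald region with asymptotic covariance $\Sigma$ is approximately $\{\theta^\star+\delta_nh:h^\top\Sigma^{-1}h\le1\}$.

\begin{assumption}\label{asm}
\begin{enumerate}
\item[(i)] There is a known $B$ with $\|U_\theta(z)\|\le B$ for all $\theta$ and $z$.
\item[(ii)] Under $P$, the map $\theta\mapsto\E U_\theta$ vanishes at an interior point $\theta^\star$, has a nonsingular derivative $H$ there, and is bounded away from zero outside every neighborhood of $\theta^\star$. The coordinates of $\{U_\theta\}$ form a Donsker class, $U_\theta\to U:=U_{\theta^\star}$ in $L^2(P)$ as $\theta\to\theta^\star$, and $\Cov(U)$ is nonsingular.
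\end{enumerate}
\end{assumption}

Only part (i) is used for validity. To define the bound, let $L_0^2$ denote the square-integrable functions with mean zero, and let $\Pi_Z$ and $\Pi_S$ denote conditional expectation given $Z$ and given $S$. Let $\mathcal H$ be the Hilbert space of tuples $g=(g_1,\dots,g_K)$ with $g_k\in L^2_0(Q_k)$ for which $\Pi_Zg_k=g_0$ does not depend on $k$. Define
\begin{align}
\Psi_c(g)&=\|g_0\|^2+\frac1K\sum_kc_k\|g_k-g_0\|^2+\frac1r\sum_k\nu_k\|\Pi_Sg_k\|^2,\label{eq:Psi}\\
I_G(h)&=\inf\Big\{\max_{c\in\W(G)}\Psi_c(g):\ g\in\mathcal H,\ \E[Ug_0]=Hh\Big\}.\label{eq:I}
\end{align}
The three terms of \eqref{eq:Psi} measure the information in the labels, in the labeled scores given the labels, and in the unlabeled scores. The classical bound uses $c=(1,\dots,1)$. Arbitrary learners discount the middle term, and the discount is set by the guessing game. The function $I_G$ is finite and convex, hence continuous.

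Our confidence set is indexed by a \emph{tuning} $\tau=(c,v,a_1,\dots,a_K,b_1,\dots,b_K)$. Here $c\in\W(G)\cap(0,1)^K$, $v\in\R^d$, and $a_k(z)$ and $b_k(s)$ are bounded continuous functions. The functions $b_k$ play the role of the imputed score. Put $c_0=1-K^{-1}\sum_kc_k$ and $a_{0,\theta}=v^\top U_\theta-\sum_ka_k$, and define
\begin{equation}\label{eq:bets}
\begin{gathered}
e_k=\prod_{i\in\D_k}\Big\{1+\frac{\delta_nK}{c_k}\big(a_k(Z_i)-b_k(S_i)\big)\Big\},\qquad
f_k=\prod_{i\in\D_k}\Big\{1+\frac{\delta_n}{c_0}a_{0,\theta}(Z_i)\Big\},\\
u_k=\prod_{j\in\mathcal U_k}\Big\{1+\frac{\delta_nn}{N_k}b_k(S_j)\Big\},\qquad
E^\tau_\theta=\prod_{k=1}^Ke_k^{c_k}f_k^{1-c_k}u_k.
\end{gathered}
\end{equation}
Thus a share $c_k$ of fold $k$ uses the scores, and the rest uses the labels alone. We set $E_\theta^\tau=1$ instead if the bounds on $U_\theta$, $a_k$ and $b_k$ do not force every factor in braces into $[1/2,3/2]$, or if $N_k=0$ and $b_k\ne0$ for some $k$.

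Fix a countable list $\tau_1,\tau_2,\dots$ of tunings as follows. The vectors $c$ and $v$ are rational. The functions range over countable families of bounded continuous functions that contain zero and are dense in $L^2$ of every Borel probability measure. On a Polish space, rational polynomials in the truncated distances to the points of a countable dense set form such a family.

\begin{algorithm}[ht]
\textbf{Step 1:} Fit $\hat s_k$ on $\D_{G_k}$ for each $k$, and form the table \eqref{eq:table}.

\textbf{Step 2:} For each $\theta$, define $E_\theta=\sum_{l\ge1}2^{-l}E_\theta^{\tau_l}$ using \eqref{eq:bets}.

\textbf{Step 3:} Return $\hat C_n=\{\theta\in\Theta:E_\theta<1/\alpha_n\}$.
\caption{Cross-fitted confidence set for arbitrary learners}\label{alg}
\end{algorithm}

The infinite mixture removes any need to know $P$ or $(Q_k)$. Any finite part of the sum is also valid, as is a single tuning chosen on separate data.

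\begin{theorem}\label{thm:main}
Suppose Assumption \ref{asm} holds, and let $\eta>0$.
\begin{enumerate}
\item[(a)] For every $n$, $\err(\hat C_n)\le\alpha_n$. If the learners settle at $(Q_k)$, then
\[
\P\big(\hat C_n\subseteq\{\theta^\star+\delta_nh:I_G(h)\le1+\eta\}\big)\to1.
\]
\item[(b)] For any confidence sets $C_n$ computed from the table, any $(Q_k)$ and any $h\in\R^d$,
\begin{equation}\label{eq:lower}
\err(C_n)\ge\alpha_n^{I_G(h)+\eta}\,\big\{\Q_n(\theta^\star+\delta_nh\notin C_n)-o(1)\big\}.
\end{equation}
In particular, if $C_n$ is valid at level $\alpha_n$ and $I_G(h)<1$, then $\Q_n(\theta^\star+\delta_nh\in C_n)\to1$.
\end{enumerate}
\end{theorem}

Hence $\{h:I_G(h)\le1\}$ is the smallest possible limiting confidence region, and one procedure attains it at all settling learners. The lower bound applies even when the learners ignore their training data, because the table cannot certify that they do.

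\section{Why Does the Design Matter? Stylized Model Analysis}\label{sec:stylized}

\subsection{Scores of Equal Quality}

Suppose that $Q_k=Q$ for all $k$. Let $\Gamma=\Pi_Z\Pi_S$, viewed as an operator on $L^2_0(P)$. It is self-adjoint with spectrum in $[0,1]$, and its eigenvalues are the squared canonical correlations between $Z$ and $S$. For $\rho\in(0,1]$, define
\begin{equation}\label{eq:Sigma}
\Sigma_\rho=H^{-1}\Big(\Cov(U)-\E\Big[U\,\big\{\rho\Gamma\big(1+\rho r-(1-\rho)\Gamma\big)^{-1}U\big\}^\top\Big]\Big)H^{-\top},
\end{equation}
where operators act on each coordinate of $U$.

\begin{proposition}\label{prop:equal}
Let $\rho=\beta(G)/K$. Then $I_G(h)\le h^\top\Sigma_\rho^{-1}h$ for every allocation $\nu$. Equality holds for all $h$ when $\nu=c/\beta(G)$, where $c\in\W(G)$ has sum $\beta(G)$. Moreover,
\begin{equation}\label{eq:missing}
h^\top\Sigma_\rho^{-1}h=\min\big\{(1-\rho)\|\Pi_Zg\|^2+\rho\|g\|^2+r^{-1}\|\Pi_Sg\|^2:\ g\in L_0^2(Q),\ \E[Ug]=Hh\big\}.
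\end{equation}
\end{proposition}

The form in \eqref{eq:missing} is the Fisher information, divided by $n$, of a study that observes $Z$ alone on $(1-\rho)n$ units, $(Z,S)$ on $\rho n$ units, and $S$ alone on $N$ units. Although the learned score is available on every unit, it is therefore effectively missing on $K-\beta(G)$ folds. For $\rho=1$ we recover the bound of \cite{jlz,xws} for the surrogate $S$:
\[
\Sigma_1=H^{-1}\Big\{\Cov(U)-\frac1{1+r}\Cov(\E[U\mid S])\Big\}H^{-\top}.
\]

\begin{example}[Estimating a proportion]\label{ex:binary}\normalfont
Let $Z=Y$ be binary and $U_\theta=\theta-Y$. Then $\Gamma$ is the number $R^2=\Var(\E[Y\mid S])/\Var(Y)$, and the effective sample size is
\begin{equation}\label{eq:neff}
n_{\rm eff}=\frac{n\Var(Y)}{\Sigma_\rho}=n\Big(1+\frac{\rho R^2}{1-R^2+\rho r}\Big).
\end{equation}
For $0<R^2<1$ and $r\to0$, a fraction $\beta(G)/K$ of the gain over the labels alone survives. Table \ref{tab} gives some values.
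\end{example}

\begin{table}[ht]
\centering
\caption{Best effective sample size \eqref{eq:neff} under validity for all learners, for $R^2=0.8$ and $r=0.1$. Score quality is held fixed across designs.}\label{tab}
\begin{tabular}{l|ccc}
\hline
Design & $\beta(G)$ & $\rho$ & $n_{\rm eff}/n$\\
\hline
Acyclic (the classical bound) & $K$ & $1$ & 3.67\\
Three-fold rotation & $2$ & $2/3$ & 3.00\\
Five folds, neighbors left out & $5/2$ & $1/2$ & 2.60\\
Ordinary five-fold & $1$ & $1/5$ & 1.73\\
Ordinary ten-fold & $1$ & $1/10$ & 1.38\\
\hline
\end{tabular}
\end{table}

\subsection{Repeated Splitting and Learning Curves}\label{sec:resampling}

Larger training sets give better scores, so Table \ref{tab} does not by itself identify the best design. The analyst might also repeat the split, or check whether the fitted models agree. We now allow for all of this.

A \emph{resampling scheme} fits one learner on each of a fixed number of subsets of the labeled sample, chosen independently of the data. The analyst sees all labeled $Z_i$ and the values of \emph{every} fitted function on \emph{all} $n+N$ units.

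To model a learning curve, fix $0=t_0<t_1<\dots<t_J<t_{J+1}=1$ and a law $Q$ for $(Z,S_1,\dots,S_J)$ with $Z$-marginal $P$. In the benchmark, $V=S_{1:J}$. Given $n'$ training units, the learner returns $S_{1:l}$, where $l\le J$ is the largest index with $t_ln\le n'$. We again write $\Q_n$ for this benchmark. For $g\in L^2_0(Q)$, let $g_l=\E[g\mid Z,S_{1:l}]$ and $\Pi_Sg=\E[g\mid S_{1:J}]$. Define
\begin{equation}\label{eq:Iprog}
I_\star(h)=\min\Big\{\sum_{l=0}^J(t_{l+1}-t_l)\|g_l\|^2+r^{-1}\|\Pi_Sg\|^2:\ \E[Ug]=Hh\Big\}.
\end{equation}
The sum averages the information in a labeled unit over the whole learning curve. The \emph{progressive scheme} fits the learner on the first $\lceil t_ln\rceil$ units, for $l=1,\dots,J$.

\begin{theorem}\label{thm:prog}
Suppose Assumption \ref{asm} holds, and let $\eta>0$.
\begin{enumerate}
\item[(a)] The progressive scheme admits confidence sets that are valid at level $\alpha_n$ for every $n$, and are contained in $\{\theta^\star+\delta_nh:I_\star(h)\le1+\eta\}$ with $\Q_n$-probability tending to one.
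\item[(b)] For every resampling scheme and any confidence sets based on it, \eqref{eq:lower} holds with $I_\star$ in place of $I_G$. This remains true if $\err$ is computed only over deterministic learners that are invariant to the order of their training data.
\end{enumerate}
\end{theorem}

For $J=1$, \eqref{eq:missing} gives $I_\star(h)=h^\top\Sigma_{1-t_1}^{-1}h$. If the learner needs a fraction $t_1$ of the labels, no fixed number of pre-specified refits then improves on a single split. The least favorable learner in this case selects one of finitely many candidate predictors by minimizing an empirical loss.

\subsection{Application to RePPI}

RePPI is a resampling scheme with three training sets of size $n/3$, so Theorem \ref{thm:prog} applies to it directly.

\begin{proposition}\label{prop:reppi}
Let $C_n$ be the RePPI Wald interval of \cite{jlz} for a proportion, at nominal level $\alpha_n$, with a learner that predicts $Y$ from the features. For every $R^2\in(0,1)$,
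\[
\err(C_n)\ge\alpha_n^{\kappa+o(1)},\qquad
\kappa=\Big(1-\frac{R^2}{1+r}\Big)\Big(1+\frac{2R^2}{3(1-R^2)+2r}\Big)<1.
\]
The exponent $\kappa$ tends to $2/3$ as $r\to0$ and then $R^2\to1$. Moreover, fix $\alpha\in(0,1)$ and let $p_n\to\infty$ with $\log p_n=o(n)$. There are laws for $p_n$ binary outcomes, and learners, under which the Bonferroni-corrected RePPI intervals at family-wise level $\alpha$ have simultaneous coverage tending to zero.
\end{proposition}

This does not contradict Theorem 2 of \cite{jlz}, which concerns a fixed law and a convergent score. It shows that uncorrelated folds are not enough to extend that theorem to arbitrary learners.

\section{Conclusion}

When the learner is unrestricted, the value of a cross-fitting design is determined by its guessing game. The game gives the valid ways to multiply evidence across folds, the efficiency bound for PPI, and a confidence set that attains the bound. Among pre-specified resampling schemes, progressive fitting is optimal.

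The results have several limits. The efficiency bounds are sharp as $\alpha_n\to0$, and we do not identify the shortest valid interval at a fixed level such as $0.05$. They assume a fixed number of fits and a bounded estimating function. The lower bounds concern training sets chosen without looking at the data, and analysts who access the features through fitted models. They do not cover adaptive refitting, or learners whose stability is known in advance.

\appendix

\section{Relationship with broader literature}\label{app:lit}

\noindent\textbf{Assumption-free evaluation.} Luo and Barber \cite{lb} prove limits on testing the expected risk of a black-box algorithm. Our target is a population parameter, and the algorithm serves only to reduce variance. Pahikkala et al.\ \cite{pahikkala} relate the number of labelings on which leave-pair-out cross-validation makes few errors to constant-weight codes. Theirs is the closest earlier link between cross-validation and coding that we know.

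\medskip
\noindent\textbf{Information theory.} Inequality \eqref{eq:merge} is a conditional, directed relative of Finner's inequality \cite{finner}. Its proof combines Shannon's random coding with the tensor power trick. The lower bound in Theorem \ref{thm:main} uses the likelihood encoder \cite{scp}, and the one in Theorem \ref{thm:prog} uses superposition coding \cite{cover}.

\medskip
\noindent\textbf{Betting and small error levels.} The products in \eqref{eq:bets} are betting statistics of the kind used for bounded means \cite{wsr} and for sequential PPI \cite{csillag}. Our asymptotic regime is that of intermediate efficiency \cite{kall}.

\section{Proofs from Section \ref{sec:method}}

We write $L=L_n$ and $\delta=\delta_n$, so that $L=n\delta^2/2$.

\subsection{Proof of Lemma \ref{lem:rate}}

For $x\in\R^K$, define
\[
\tilde\beta(x)=\inf\{-t^{-1}\log\pi_G(q):\ t>0,\ \log q_k\ge tx_k\text{ for all }k\}.
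\]
This function is finite, nonnegative and positively homogeneous. Playing two independent games shows that $\pi_G(qq')\ge\pi_G(q)\pi_G(q')$, where the product is coordinatewise. If $(t^0,q^0)$ is within $\eps/2$ of the infimum, then $q=(q^0)^{\lceil t/t^0\rceil}$ has the properties claimed in the lemma for all large $t$, with $\tilde\beta$ in place of $\beta_G$.

Applying this to $x$ and $x'$ with the same $t$ shows that $\tilde\beta$ is subadditive. It is therefore the support function of $\{c:c^\top x\le\tilde\beta(x)\text{ for all }x\}$. A vector in this set is nonnegative, because $\tilde\beta(x)=0$ for $x\le0$. Taking $x=\log q$ and $t=1$ then shows that it lies in $\W(G)$. Conversely, if $c\in\W(G)$ and $\log q\ge tx$, then $tc^\top x\le c^\top\log q\le-\log\pi_G(q)$. The set is thus $\W(G)$, and $\tilde\beta=\beta_G$. \qed

\subsection{Proof of Theorem \ref{thm:merge}}

\emph{Necessity and part (b).} Let $\D_k=\xi_k$ be the hats, and let $e_k=q_k\mathbf 1\{\text{player $k$ is correct}\}$ under an optimal strategy. These are cross-fitted e-values, and $(e_k)=q$ with probability $\pi_G(q)$. Hence \eqref{eq:merge} implies $\pi_G(q)\prod_kq_k^{c_k}\le1$. Likewise $F(q)\le1/\pi_G(q)$, and Lemma \ref{lem:rate} with the monotonicity of $F$ gives the bound in (b). Given (a), equality is attained by any $c$ that maximizes $c^\top x$. It remains to prove sufficiency in (a), so let $c\in\W(G)$.

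\medskip
\emph{Step 1: from events to a guessing strategy.} Let $A_k$ be an event determined by $(\D_k,\D_{G_k})$, with $\P(A_k\mid\D_{G_k})\le p_k$ for some $p_k\in(0,1]$. We claim that
\begin{equation}\label{eq:events}
\P(A_1\cap\dots\cap A_K)\le2^K\prod_kp_k^{c_k}.
\end{equation}
Put $q_k=\lceil1/p_k\rceil$. Before the game, draw independent copies $\D_k(1),\dots,\D_k(q_k)$ of each $\D_k$ and show them to all players. Call color $l$ \emph{plausible} for player $k$ if $A_k$ holds at $\D_k(l)$ and $(\D_j(\xi_j))_{j\in G_k}$. Player $k$ can determine the plausible colors. The player guesses uniformly among them, or arbitrarily if there are none.

The tuple $(\D_k(\xi_k))_k$ has the law of $(\D_k)_k$. Condition on this tuple and on the hats, and suppose that all the events $A_k$ hold at the tuple. Every true color is then plausible. The number $M_k$ of false plausible colors for player $k$ depends only on the unused copies of $\D_k$. The $M_k$ are therefore conditionally independent, with conditional means at most $(q_k-1)p_k\le1$. By Jensen's inequality, the conditional probability of winning is $\prod_k\E[(1+M_k)^{-1}]\ge2^{-K}$. A randomized strategy cannot beat the best deterministic one, so
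\[
2^{-K}\,\P(\cap_kA_k)\le\pi_G(q)\le\prod_kq_k^{-c_k}\le\prod_kp_k^{c_k}.
\]

\emph{Step 2: removing the constant.} By truncation and monotone convergence, assume that $e_k\le M$ for some $M\ge1$. Take $T$ independent copies of the whole system, and let $\bar e_k$ be the product of the $T$ copies of $e_k$. The $\bar e_k$ are cross-fitted e-values for the same design, with each fold replaced by its $T$ copies.

Let $J_k=\lfloor\log\max(1,\bar e_k)\rfloor$, an integer between $0$ and $T\log M$. For integers $j_k\ge0$, Markov's inequality bounds the probability of $\{J_k\ge j_k\}$, given the training folds, by $\exp(-j_k)$. The bound is trivial when $j_k=0$. By \eqref{eq:events} and $c_k\le1$,
\[
\Big(\E\prod_ke_k^{c_k}\Big)^T=\E\prod_k\bar e_k^{\,c_k}
\le\sum_j\exp(c^\top j+K)\,\P(J_k=j_k\text{ for all }k)
\le2^K\exp(K)\,(1+T\log M)^K.
\]
Take $T$th roots and let $T\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

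\emph{Step 1: validity.} We first extend \eqref{eq:merge}. Let $\tilde e_k$ be cross-fitted e-values, and let $\tilde f_k>0$ be a function of $\D_k$ alone with $\gamma_k=\E\tilde f_k\le1$. Reweight the law of each $\D_k$ by $\tilde f_k/\gamma_k$, and write $\tilde\E$ for expectation under the new product law. Under that law, $\gamma_k\tilde e_k/\tilde f_k$ are cross-fitted e-values. For $c\in\W(G)$, Theorem \ref{thm:merge} gives
\begin{equation}\label{eq:mixed}
\E\prod_k\tilde e_k^{\,c_k}\tilde f_k^{\,1-c_k}
=\prod_k\gamma_k^{1-c_k}\cdot\tilde\E\prod_k(\gamma_k\tilde e_k/\tilde f_k)^{c_k}\le1.
\end{equation}

Now fix any law with $\E U_\theta=0$, any learners, and a tuning for which $E_\theta^\tau$ is given by \eqref{eq:bets}. Condition on the learners' internal randomness. Let $\mu_k=\E[b_k(\hat s_k(V))\mid\hat s_k]$ for a fresh $V$, and set
\[
\tilde e_k=e_k\exp\Big\{-\frac{\delta n}{c_k}(\E a_k-\mu_k)\Big\},\qquad
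\tilde f_k=f_k\exp\Big\{-\frac{\delta m}{c_0}\E a_{0,\theta}\Big\},\qquad
\tilde u_k=u_k\exp(-\delta n\mu_k).
\]
Since $1+x\le\exp(x)$, the variables $\tilde e_k$ and $\tilde f_k$ satisfy the conditions of \eqref{eq:mixed}. For the same reason, $\prod_k\tilde u_k$ has mean at most one given the labeled data. Thus $\E\prod_k\tilde e_k^{\,c_k}\tilde f_k^{\,1-c_k}\tilde u_k\le1$. Because $m\sum_k(1-c_k)=nc_0$, the added exponents in this product sum to
\[
-\delta n\Big\{\sum_k(\E a_k-\mu_k)+\E a_{0,\theta}+\sum_k\mu_k\Big\}=-\delta n\,v^\top\E U_\theta=0.
\]
So $\E E_\theta^\tau\le1$. Hence $\E E_\theta\le1$, and Markov's inequality gives $\err(\hat C_n)\le\alpha_n$.

\medskip
\emph{Step 2: expansion.} Suppose that the learners settle. Consider only tunings with $b_k=0$ whenever $\nu_k=0$, and define
\[
\Phi_\theta(\tau)=\frac{\|a_{0,\theta}\|^2}{c_0}+\sum_k\frac K{c_k}\|a_k-b_k\|^2+\sum_{k:\nu_k>0}\frac r{\nu_k}\|b_k\|^2,
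\]
with norms taken under $P$ or $Q_k$. For each fixed tuning, we claim that uniformly in $\theta$,
\begin{equation}\label{eq:expand}
L^{-1}\log E_\theta^\tau=2\delta^{-1}v^\top\E U_\theta-\Phi_\theta(\tau)+o_p(1).
\end{equation}
Expand each logarithm in \eqref{eq:bets} to second order. The total remainder is $O(n\delta^3)=o(L)$. Given $\hat s_k$, the rows within $\D_k$ are i.i.d., as are those within $\mathcal U_k$. Each linear sum therefore differs from its conditional mean by $O_p(\delta\sqrt n)=o_p(L)$. For the sums involving $\theta$, the Donsker condition makes this uniform. As in Step 1, the conditional means add up to $\delta n\,v^\top\E U_\theta$.

By the conditional law of large numbers and settling, the quadratic terms add up to $-L\Phi_\theta(\tau)+o_p(L)$. This is uniform in $\theta$ because the squares of a bounded Donsker class form a Glivenko--Cantelli class. This proves \eqref{eq:expand}.

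\medskip
\emph{Step 3: duality.} We show that for every $h$,
\begin{equation}\label{eq:dual}
\sup_\tau\{2v^\top Hh-\Phi_{\theta^\star}(\tau)\}\ge I_G(h),
\end{equation}
where $\tau$ ranges over the listed tunings allowed in Step 2.

The function $\Psi_c(g)$ is continuous, convex in $g$ and affine in $c$, and $\W(G)$ is compact and convex. By Sion's minimax theorem, the infimum and maximum in \eqref{eq:I} can be exchanged. Let $c^\star$ be a maximizer after the exchange. For $\eps\in(0,1)$, the vector with coordinates $c_k=(1-\eps)c_k^\star+\eps/(2K)$ lies in $\W(G)\cap(0,1)^K$, and $\Psi_c\ge(1-\eps)\Psi_{c^\star}$.

The form $\Psi_c$ is coercive on $\mathcal H$, so it has a minimizer $g$ subject to $\E[Ug_0]=Hh$. Put
\[
b_k=\frac{\nu_k}r\Pi_Sg_k,\qquad a_k=\frac{c_k}Kg_k+b_k.
\]
Using $\|g_k-g_0\|^2=\|g_k\|^2-\|g_0\|^2$, the Lagrange condition says that for some $v\in\R^d$,
\[
c_0\langle g_0,g_0'\rangle+\sum_k\langle a_k,g_k'\rangle=\langle v^\top U,g_0'\rangle\qquad\text{for all }g'\in\mathcal H.
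\]
We use three choices of $g'$. First, let $g_k'$ be orthogonal to all functions of $Z$ and let the other components vanish. This shows that $a_k$ is a function of $Z$. Second, let all components equal one function of $Z$. This gives $v^\top U-\sum_ka_k=c_0g_0$. Third, take $g'=g$, which gives $v^\top Hh=\Psi_c(g)$. Substitution yields $\Phi_{\theta^\star}(c,v,a,b)=\Psi_c(g)$. Hence
\[
2v^\top Hh-\Phi_{\theta^\star}(c,v,a,b)=\Psi_c(g)\ge(1-\eps)I_G(h).
\]
The left side is continuous in $(c,v)$, and in $(a_k,b_k)$ for the $L^2$ norms. Approximate these by a listed tuning, with $c$ approximated from below, and let $\eps\to0$. This proves \eqref{eq:dual}.

\medskip
\emph{Step 4: containment.} Consider the $2d$ tunings with $a_k=b_k=0$, a common $c$, and $v$ a signed unit coordinate vector. They have $\Phi_\theta\le B^2/c_0$. By \eqref{eq:expand}, with probability tending to one they exclude every $\theta$ with $\|\E U_\theta\|_\infty\ge M\delta$, where $2M=2+B^2/c_0$. The fixed mixture weights do not matter, since $L\to\infty$.

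By Assumption \ref{asm}, for large $n$ every remaining $\theta$ equals $\theta^\star+\delta h$ with $\|h\|\le M'$, for some constant $M'$. Uniformly over these $h$, the right side of \eqref{eq:expand} is $2v^\top Hh-\Phi_{\theta^\star}(\tau)+o_p(1)$. By \eqref{eq:dual}, the open sets
\[
\{h:2v^\top Hh-\Phi_{\theta^\star}(\tau)>1+\eta/2\}
\]
cover the compact set $\{h:\|h\|\le M',\ I_G(h)\ge1+\eta\}$. With probability tending to one, the tunings in a finite subcover exclude this entire set. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

We use one elementary expansion repeatedly. Let $\phi_n$ be uniformly bounded mean-zero functions with $\phi_n\to\phi$ in $L^2$. For $n'=O(n)$ i.i.d.\ observations $O_i$,
\begin{equation}\label{eq:lln}
\sum_{i=1}^{n'}\log\{1-\delta\phi_n(O_i)\}=-\frac{n'}nL\|\phi\|^2+o_p(L).
\end{equation}
Indeed, the sum has the displayed mean up to $o(L)$, and its variance is $O(L)$.

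\medskip
\emph{Step 1: a nearby population.} Let $\theta_n=\theta^\star+\delta h$ and fix $\eps>0$. Choose a bounded $g\in\mathcal H$ with
\[
\E[Ug_0]=Hh,\qquad \max_{c\in\W(G)}\Psi_c(g)\le I_G(h)+\eps.
\]
To find one, start from a near-minimizer. Approximate $g_0$ by a bounded mean-zero function, and each $g_k-g_0$ by $\phi-\Pi_Z\phi$ with $\phi$ bounded. Then restore the constraint by adding the same small linear combination of the coordinates of $U$ to every component.

Assumption \ref{asm} gives $\delta^{-1}\E U_{\theta_n}-\E[U_{\theta_n}g_0]\to0$ and $\E[U_{\theta_n}U^\top]\to\Cov(U)$. Hence there are $v_n\to0$ such that $g_k^n=g_k+v_n^\top U$, for $k=0,\dots,K$, satisfy $\E[(1-\delta g_0^n)U_{\theta_n}]=0$. For large $n$, the measures $R_k=(1-\delta g_k^n)Q_k$ are probability laws. They have the common $Z$-marginal $P_n=(1-\delta g_0^n)P$, under which $\theta_n$ solves the estimating equation.

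Put $x_k=\|g_k-g_0\|^2/K$. By Lemma \ref{lem:rate}, for large $n$ we can choose $q$ with
\begin{equation}\label{eq:q}
\log q_k\ge L(x_k+\eps),\qquad \pi_G(q)\ge\exp\{-L(\beta_G(x)+(K+1)\eps)\}.
\end{equation}
Define a population as follows. Draw $Z\sim P_n$. Given $Z$, draw independent candidate scores $S^{k,l}\sim R_k(\cdot\mid Z)$ for $k\le K$ and $l\le q_k$. Let $V$ encode these candidates together with an independent uniform variable. Write $\P_0$ for sampling from this population.

\medskip
\emph{Step 2: hats and learners.} For a column $s=(s_i)_{i\in\D_k}$, define
\[
\Lambda_k(s)=\prod_{i\in\D_k}\frac{1-\delta g_0^n(Z_i)}{1-\delta g_k^n(Z_i,s_i)}.
\]
This is the density of $\bar Q_k=\bigotimes_iQ_k(\cdot\mid Z_i)$ with respect to $\bigotimes_iR_k(\cdot\mid Z_i)$. Let $\mathbf S^{k,l}$ be the column of candidate $(k,l)$ on fold $k$. Define the hat $\xi_k$ to be $l$ with probability proportional to $\Lambda_k(\mathbf S^{k,l})$, using the uniform variable of the first unit in the fold. Then $\xi_k$ is a function of $\D_k$.

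Learner $k$ computes the hats of its training folds and applies the optimal guessing strategy to obtain a guess $\hat\xi_k$. It returns the function $V\mapsto S^{k,\hat\xi_k}$.

Condition on the labels $(Z_i)_{i\in\D_k}$. The candidate columns are i.i.d., and each has $\E\Lambda_k=1$. By Jensen's inequality,
\[
\P_0(\xi_k=l,\ \mathbf S^{k,l}\in ds)
=\bar Q_k(ds)\,\E\Big[\frac1{\Lambda_k(s)+\sum_{l'\ne l}\Lambda_k(\mathbf S^{k,l'})}\Big]
\ge\frac{\bar Q_k(ds)}{\Lambda_k(s)+q_k-1}.
\]
The middle expression does not depend on $l$. So $\xi_k$ is uniform, and is independent of the pair formed by the labels and the selected column $\mathbf S^{k,\xi_k}$. Summing over $l$ shows that the conditional law of the selected column is at least $\frac12\mathbf 1\{\Lambda_k\le q_k\}\bar Q_k$.

\medskip
\emph{Step 3: change of measure.} The folds are independent, and the event that all guesses are right depends only on the hats. This event has probability $\pi_G(q)$ and is independent of all the labels and selected columns. On it, the labeled part of the table consists of those labels and columns. Given the labeled data, the scores in $\mathcal U_k$ are i.i.d.\ from the $S$-marginal of $R_k$, whichever color is guessed. That marginal has density $1-\delta\Pi_Sg_k^n$ with respect to the $S$-marginal of $Q_k$. Therefore
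\[
\P_0(\theta_n\notin C_n)\ge2^{-K}\pi_G(q)\,
\E_{\Q_n}\big[\mathbf 1\{\theta_n\notin C_n\}\,\mathbf 1\{\Lambda_k\le q_k\text{ for all }k\}\,\Delta\big],
\]
where $\Lambda_k$ is evaluated on the table and
\[
\Delta=\prod_{i=1}^n\{1-\delta g_0^n(Z_i)\}\ \prod_k\prod_{j\in\mathcal U_k}\{1-\delta\Pi_Sg_k^n(S_j)\}.
\]
Under $\Q_n$, \eqref{eq:lln} gives
\[
\log\Lambda_k=Lx_k+o_p(L),\qquad
\log\Delta=-L\Big(\|g_0\|^2+r^{-1}\sum_k\nu_k\|\Pi_Sg_k\|^2\Big)+o_p(L).
\]
The expression in parentheses plus $\beta_G(x)$ equals $\max_c\Psi_c(g)$. Combining this with \eqref{eq:q},
\[
\P_0(\theta_n\notin C_n)\ge2^{-K}\exp\{-L(I_G(h)+(K+3)\eps)\}\,\{\Q_n(\theta_n\notin C_n)-o(1)\}.
\]
Take $(K+4)\eps<\eta$. Since $L\to\infty$, the factor $2^{-K}$ is absorbed and \eqref{eq:lower} follows. For the last assertion, choose $\eta<1-I_G(h)$. \qed

\section{Proofs from Section \ref{sec:stylized}}

\subsection{Proof of Proposition \ref{prop:equal}}

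Write $\Psi^\rho(g)$ for the form in \eqref{eq:missing}. If all components of an element of $\mathcal H$ equal $g$, then $\max_c\Psi_c=\Psi^\rho(g)$. So $I_G(h)$ is at most the minimum in \eqref{eq:missing}. If $c\in\W(G)$ has sum $\beta(G)$ and $\nu=c/\beta(G)$, then $c_k/K=\rho\nu_k$. Convexity then gives $\Psi_c(g_1,\dots,g_K)\ge\Psi^\rho(\sum_k\nu_kg_k)$, which proves the reverse inequality.

It remains to compute the minimum. Write $g=g_0+u$ with $g_0=\Pi_Zg$. Let $A$ and $A_\perp$ be the restrictions of $\Pi_S$ to $L_0^2(P)$ and to its orthogonal complement, viewed as maps into the mean-zero functions of $S$. Then $A^*A=\Gamma$ and $AA^*+A_\perp A_\perp^*=1$. The ridge regression identity gives
\begin{align*}
\min_u\big\{\rho\|u\|^2+r^{-1}\|Ag_0+A_\perp u\|^2\big\}
&=\big\langle Ag_0,(r+\rho^{-1}A_\perp A_\perp^*)^{-1}Ag_0\big\rangle\\
&=\big\langle g_0,\rho\Gamma(1+\rho r-\Gamma)^{-1}g_0\big\rangle.
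\end{align*}
So we must minimize $\langle g_0,\varphi(\Gamma)g_0\rangle$ subject to $\E[Ug_0]=Hh$, where $\varphi(t)=1+\rho t/(1+\rho r-t)$. The minimum is $(Hh)^\top\Omega^{-1}Hh$ with $\Omega=\E[U\{\varphi(\Gamma)^{-1}U\}^\top]$. Finally,
\[
\frac1{\varphi(t)}=1-\frac{\rho t}{1+\rho r-(1-\rho)t},
\]
which gives \eqref{eq:Sigma}. \qed

\subsection{Proof of Theorem \ref{thm:prog}}

\emph{Part (a).} Let $n_l=\lceil t_ln\rceil$ and $w_{l,n}=(n_{l+1}-n_l)/n$, so that $w_{l,n}\to w_l=t_{l+1}-t_l$. Take $S_l$ to be the $l$th component of the function fitted on the first $n_l$ units, with a fixed default if there is no such component. A tuning now consists of $v\in\R^d$ and bounded continuous functions $a(z)$, $b(s_{1:J})$ and $\phi_l(z,s_{1:l})$ for $0<l<J$. Put
\[
\phi_0=v^\top U_\theta-a,\qquad \phi_J=a-b-\sum_{0<l<J}\phi_l,
\]
so that $b+\sum_{l=0}^J\phi_l=v^\top U_\theta$ identically. Define
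\[
E_\theta^\tau=\prod_{l=0}^J\ \prod_{n_l<i\le n_{l+1}}\Big\{1+\frac{\delta\,\phi_l(Z_i,S_{i,1:l})}{w_{l,n}}\Big\}
\prod_{j\ \rm unlabeled}\Big\{1+\frac{\delta n}Nb(S_{j,1:J})\Big\}.
\]
As before, use the value one if a segment is empty or the bounds do not force all factors into $[1/2,3/2]$. Mix over a countable dense list of tunings as in Algorithm \ref{alg}.

Let $\mu_l$ and $\mu$ be the means of $\phi_l$ and $b$ on a fresh unit, given all the fits. The mean $\mu_l$ depends only on the first $l$ fits, and hence only on the first $n_l$ units. Successive conditioning gives
\[
\E\Big[E_\theta^\tau\exp\Big\{-\delta n\Big(\mu+\sum_l\mu_l\Big)\Big\}\Big]\le1.
\]
Since $\mu+\sum_l\mu_l=v^\top\E U_\theta$, the resulting set is valid.

Under $\Q_n$, the expansion \eqref{eq:expand} holds by the same argument, with $\Phi_\theta=\sum_l\|\phi_l\|^2/w_l+r\|b\|^2$. The form in \eqref{eq:Iprog} is coercive because $g_J=g$ and $w_J>0$. Its constrained minimizer satisfies $\sum_lw_lg_l+r^{-1}\Pi_Sg=v^\top U$ for some $v$, and taking the inner product with $g$ gives $v^\top Hh=I_\star(h)$. The choices $\phi_l=w_lg_l$ and $b=r^{-1}\Pi_Sg$, which correspond to $a=v^\top U-w_0g_0$, give $\Phi_{\theta^\star}=I_\star(h)$. Approximation yields \eqref{eq:dual} with $I_\star$ in place of $I_G$. Step 4 of the proof of Theorem \ref{thm:main}(a) now applies unchanged.

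\medskip
\emph{Part (b).} Fix $\eps>0$ and let $\theta_n=\theta^\star+\delta h$. As in Step 1 of the proof of Theorem \ref{thm:main}(b), choose a bounded feasible $g$ within $\eps$ of the minimum in \eqref{eq:Iprog}. Choose $g^n=g+v_n^\top U$, with $v_n\to0$, so that $\theta_n$ solves the estimating equation under $R=(1-\delta g^n)Q$. For $l=1,\dots,J$, put
\[
x_l=\|g_l\|^2-\|g_{l-1}\|^2\ge0,\qquad q_l=\big\lceil\exp\{L(t_lx_l-\eps)\}\big\rceil.
\]

Form a rooted tree of depth $J$ in which each node at depth $l-1$ has $q_l$ children. For each unit, draw $Z$ from its marginal under $R$. Attach to each node at depth $l$ a variable drawn from $R(ds_l\mid Z,s_{1:l-1})$, where $s_{1:l-1}$ are the variables at its ancestors, using independent randomness for each node. Let $V$ encode all these variables, and write $\P_0$ for the resulting sampling law. For each leaf $w$, the variables $S^w$ along its path satisfy $(Z,S^w)\sim R$.

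Given a training set $\mathcal I$, the learner descends the tree through all levels $l$ with $t_ln\le|\mathcal I|$. At level $l$ it chooses the child that maximizes
\begin{equation}\label{eq:select}
\prod_{i\in\mathcal I}\frac{1-\delta g^n_{l-1}(Z_i,S_{i,1:l-1})}{1-\delta g^n_l(Z_i,S_{i,1:l})},
\end{equation}
breaking ties by index. It returns the variables along the chosen path. This learner is deterministic and invariant to the order of its data.

For a leaf $w$, define a probability law $\P_w$ by
\[
\frac{d\P_0}{d\P_w}=\Delta_w=\prod_{i=1}^n\{1-\delta g^n(Z_i,S_i^w)\}\prod_{j\ \rm unlabeled}\{1-\delta\Pi_Sg^n(S_j^w)\}.
\]
Under $\P_w$, the labeled pairs $(Z_i,S_i^w)$ and the unlabeled scores $S_j^w$ have the benchmark law. The conditional law of everything else, given these, is the same as under $\P_0$.

Let $B_w$ be the event that the learner stays on the path to $w$ for every training set of the scheme, and also when it is given the entire labeled sample. The last requirement makes the events $B_w$ disjoint. We claim that $\P_w(B_w)\to1$ uniformly in $w$.

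Fix a training set with $|\mathcal I|\ge t_ln$, and consider the node at depth $l-1$ on the path. By \eqref{eq:lln}, the value of \eqref{eq:select} at the correct child exceeds $\exp\{L(t_lx_l-\eps/2)\}$ with probability tending to one. At every other child, \eqref{eq:select} is a conditional likelihood ratio with mean one. The probability that any of them exceeds the same threshold is at most
\[
(q_l-1)\exp\{-L(t_lx_l-\eps/2)\}\le\exp(-L\eps/2).
\]
These bounds are uniform in $w$ and $\mathcal I$. A union bound over the fixed number of levels and training sets proves the claim.

On $B_w$, the analyst sees exactly what the benchmark learner would produce from the variables along $w$. Also $\log\Delta_w=-L(\|g\|^2+r^{-1}\|\Pi_Sg\|^2)+o_p(L)$ under $\P_w$, by \eqref{eq:lln}. Summing over the $\prod_lq_l$ disjoint events gives
\[
\P_0(\theta_n\notin C_n)\ge
\exp\Big\{-L\Big(\|g\|^2-\sum_{l=1}^Jt_lx_l+r^{-1}\|\Pi_Sg\|^2+(J+1)\eps\Big)\Big\}
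\{\Q_n(\theta_n\notin C_n)-o(1)\}.
\]
Summation by parts gives $\|g\|^2-\sum_{l=1}^Jt_lx_l=\sum_{l=0}^J(t_{l+1}-t_l)\|g_l\|^2$. Taking $(J+2)\eps<\eta$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:reppi}}

Use the benchmark with $J=1$ and $t_1=1/3$, in which $S$ takes the values $(1\pm\sqrt{R^2})/2$ with equal probability and $\P(Y=1\mid S)=S$. All three fits return $S$. By the central limit theorem and the law of large numbers, the RePPI estimator has error $O_p(n^{-1/2})=o_p(\delta)$, and its variance estimate converges to $\Sigma_1$. Since $z_{1-\alpha_n/2}\sim\sqrt{2L}$, the interval excludes $\theta^\star+\delta h$ with probability tending to one whenever $h^2>\Sigma_1$.

Apply Theorem \ref{thm:prog}(b) with $I_\star(h)=h^2/\Sigma_{2/3}$, and let $h^2\downarrow\Sigma_1$ and $\eta\downarrow0$. This gives the exponent $\kappa=\Sigma_1/\Sigma_{2/3}$. Its value follows from \eqref{eq:neff}, and $\kappa<1$ because \eqref{eq:neff} is strictly increasing in $\rho$.

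For the last claim, put $\alpha_n=\alpha/p_n$ and choose $\kappa'\in(\kappa,1)$. Give each unit $p_n$ independent copies of the outcome and features constructed above, and run the learner separately on each copy. Given the folds, the intervals fail independently, each with probability at least $\alpha_n^{\kappa'}$ for large $n$. Their simultaneous coverage is at most $\exp(-\alpha^{\kappa'}p_n^{1-\kappa'})$, which tends to zero. \qed

\end{document}
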